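\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\real}{\mathbb R}
\newcommand{\ab}[1]{\langle #1\rangle}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\hmu}{\widehat\mu_n}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{On the Consistency and Limit Laws of the Convergence Point of the
Blurring Process under Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The blurring mean-shift process moves all observations to one point, which
serves as an estimate of location. We study this point for weight functions
that decay like Huber's weight. For every symmetric distribution on $\real^d$,
it is strongly consistent if and only if $E|X|^{1/2}<\infty$. For spherical
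distributions with $d\ge2$ and tail index $\alpha$, it is asymptotically normal
when $\alpha>2/3$. When $\alpha<2/3$, its error is asymptotically that of the
sample mean divided by $n$, and the limit law is stable. On the line we obtain
the normal limit for $\alpha>4/5$, which includes the Cauchy distribution, and
the stable limit for $\alpha<1/2$.

\noindent{\bf Keywords}: Blurring process, Heavy tails, Central limit theorem,
Stable law, Robust estimation.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be observations in $\real^d$ and let $w$ be a positive
continuous weight function. The mean-shift algorithm \citep{Fukunaga,Cheng}
comes in two forms, both started from the observations. The nonblurring process
averages the original data,
\begin{equation}\label{eq:nb}
x_i^{[t+1]}=\frac{\sum_{j=1}^n w(X_j-x_i^{[t]})\,X_j}
{\sum_{j=1}^n w(X_j-x_i^{[t]})},
\end{equation}
and the blurring process averages the current positions,
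\begin{equation}\label{eq:bl}
x_i^{(t+1)}=\frac{\sum_{j=1}^n w(x_j^{(t)}-x_i^{(t)})\,x_j^{(t)}}
{\sum_{j=1}^n w(x_j^{(t)}-x_i^{(t)})}.
\end{equation}
As $t\to\infty$, all $n$ paths of (\ref{eq:bl}) converge to a common point
$\hmu$ \citep{Cheng}. We call it the blurring estimator.

The process (\ref{eq:bl}) is also known as the self-updating process
\citep{ChenShiu}. Its convergence for a fixed sample is studied in
\citet{Cheng}, \citet{Chen15} and \citet{Yamasaki}. Less is known as
$n\to\infty$. \citet{Chen15} treats consistency for normal data and a normal
weight. \citet{CFHH} give weak convergence and a Central Limit Theorem after a
fixed number of iterations, for $d=1$ and log-concave weights. For the normal
weight, \citet{Ganguly} prove convergence to the population process on bounded
or slowly growing time intervals under a finite first moment. Their results
that are uniform in time concern compactly supported or Gaussian data. None of
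these results describes $\hmu$ for heavy-tailed data.

Heavy tails are, however, the reason for using such an estimator. A limit of
(\ref{eq:nb}) solves $\sum_i\psi(X_i-\mu)=0$, where $\psi(x)=xw(x)$. It is an
M-estimator, and for bounded $\psi$ its theory needs no moments
\citep{Huber,Maronna}. On the strength of simulations with Student-$t$ data,
\citet{CFHH} recommend $\hmu$ as a robust alternative, and they leave the theory
behind these simulations open. The blurring estimator solves no such equation,
and the process does not conserve the mean, as is familiar for normalized
consensus models \citep{Motsch}. Nor can a theorem for fixed $t$ settle the
matter, because an observation at distance $r$ needs at least of order $r/n$
iterations to join the others.

Our results show that the error is governed by two competing terms:
\begin{equation}\label{eq:two}
\hmu-\mu\ \approx\ \frac1n\sum_{i=1}^n\varphi(X_i-\mu)
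+\frac1{n^2}\sum_{i=1}^n(X_i-\mu).
\end{equation}
The first has the usual form, with an influence function $\varphi$. The second
has no counterpart for M-estimators. A remote observation is pulled by $n-1$
points and held back only by its own weight, while the main body is pulled by
one point and held back by $n-1$. Their speeds therefore differ by a factor of
about $n^2$. If $P(|X|>r)$ decays like $r^{-\alpha}$ with $\alpha<1$, the second
term has order $n^{1/\alpha-2}$. It reaches $n^{-1/2}$ at $\alpha=2/3$ and
order one at $\alpha=1/2$. The main difficulty is that $k$ outliers which
travel together count $k^2$ times, so the outliers must be followed through
their whole journey.

In Section~\ref{sec:main} we establish these two thresholds for weights that
decay like $1/|x|$. In Section~\ref{sec:app} we apply the results to
Student-$t$ data and to breakdown. There we also show that the log-concave
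weights of \citet{CFHH} give $\hmu$ the breakdown point $1/n$. The proofs are
collected in the Appendix.

\section{Main Results}\label{sec:main}

Write $\ab{x}=1+|x|$ and $\psi(x)=xw(x)$. The letters $c$ and $C$ denote
positive constants that do not depend on $n$ or $t$. We use the following
conditions. Conditions C1 and C2 are in force throughout this section.
\begin{itemize}\itemsep=0pt
\item[C1.] $X,X_1,X_2,\dots$ are independent with distribution $F$ on
$\real^d$, and $X-\mu$ has the same distribution as $\mu-X$. By translation
equivariance we take $\mu=0$.
\item[C2.] The weight $w$ is radial and continuously differentiable,
$w\le w(0)=1$, and
\[c\le\ab{x}\,w(x)\le C,\qquad|\nabla w(x)|\le C\ab{x}^{-2}.\]
\item[C3.] For a given $\alpha>0$, $P(|X|\ge r)\le Cr^{-\alpha}$ for $r>0$, and
\[P(|X-x|\le r)\le Cr|x|^{-1-\alpha}\qquad\text{for }1\le r\le|x|/2.\]
\item[C4.] $d\ge2$, and $F$ is invariant under orthogonal transformations.
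\end{itemize}
Examples of C2 are $(1+|x|^2/h^2)^{-1/2}$, the logistic weight
$h\tanh(|x|/h)/|x|$, and Huber's weight $\min(1,h/|x|)$ with its corner
rounded, for any $h>0$. A normal weight also qualifies once it is continued
like $1/|x|$ outside an arbitrarily large ball. Condition C3 holds if $F$ has a
density bounded by $C|x|^{-d-\alpha}$, and it holds if
$E|X|^{1+\alpha}<\infty$. Under C4, its second inequality follows from the
first. If C3 holds for $\alpha$, it holds for every smaller index.

For a probability measure $G$, put
\[
\rho_G(x)=\int w(y-x)\,dG(y),\qquad
\eta_G(x)=x+\frac{\int\psi(y-x)\,dG(y)}{\rho_G(x)},
\]
and let $\cB G$ be the image of $G$ under $\eta_G$. If $F_n$ is the empirical
distribution of the sample, then $F_n^{(t)}=\cB^tF_n$ is that of the points
$x_i^{(t)}$. Put $F^{(t)}=\cB^tF$. The functions $w$, $\psi$ and their
derivatives are bounded and continuous. Hence weak convergence $G_n\to G$
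implies $\rho_{G_n}\to\rho_G$ and $\eta_{G_n}\to\eta_G$ in $C^1$ on compact
sets. In particular, $F_n^{(t)}\to F^{(t)}$ weakly, almost surely, for each
$t$. We also write
\[
\bar G(r)=G\{|y|\ge r\},\qquad m_G(r)=\int\min(1,|y|/r)\,dG(y).
\]

\subsection{Strong consistency of the convergence point}

The first lemma, proved in Appendix~\ref{app:step}, describes one update. A
remote point moves almost straight toward the main body. Once the main body is
concentrated, every point approaches it.

\begin{lemma}\label{lem:step}
There is $m_0\in(0,1/2)$, depending only on $w$, with the following properties.
Here $s=w(x)/\rho_G(x)$.
\begin{enumerate}\itemsep=0pt
\item If $|x|\ge1$ and $m=m_G(|x|)\le m_0$, then $s\le1.1$,
\[\eta_G(x)=(1-s)x+O(ms|x|),\qquad|\eta_G(x)|\le(1-s/2)|x|.\]
\item If $\omega=m_G(1)\le m_0$, then $\eta_G(0)=O(\omega)$ and
$1/\rho_G(0)=1+O(\omega)$. Moreover, $|\eta_G(x)-\eta_G(0)|$ is at most $|x|/2$
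for $|x|\le1$ and at most $(1-s/2)|x|$ for $|x|\ge1$.
\end{enumerate}
\end{lemma}

The population process concentrates without any moment condition, as shown in
Appendix~\ref{app:pop}.

\begin{lemma}\label{lem:pop}
As $t\to\infty$, $F^{(t)}$ converges weakly to the point mass at $0$.
\end{lemma}

Fix $t_0\ge2$ with $m_{F^{(t_0)}}(1)<m_0$, and fix $R_0\ge1$ with
$m_{F^{(t)}}(R_0)<m_0$ for all $t\le t_0$. Almost surely, the same inequalities
hold for $F_n^{(t)}$ when $n$ is large, and we work on this event. We follow
the main body by a test point,
\[
a_t=0\quad(t\le t_0),\qquad a_{t+1}=\eta_{F_n^{(t)}}(a_t)\quad(t\ge t_0),
\]
and put
\[
y_i^t=x_i^{(t)}-a_t,\qquad\rho_t(y)=\frac1n\sum_jw(y_j^t-y),\qquad
\omega_t=\frac1n\sum_j\min(1,|y_j^t|).
\]
For fixed $t$, symmetry gives $a_t\to0$ and $\omega_t\to m_{F^{(t)}}(1)$ almost
surely as $n\to\infty$. For fixed $n$ we have $a_t\to\hmu$, because $a_{t+1}$
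is a weighted average of the $x_i^{(t)}$. Summing the increments of $a_t$
gives, for $u\ge t_0$, the identity
\begin{equation}\label{eq:identity}
\hmu=a_u+\frac1n\sum_{i=1}^nJ_i(u),\qquad
J_i(u)=\sum_{t\ge u}\frac{\psi(y_i^t)}{\rho_t(0)}.
\end{equation}
The contribution of an observation is thus controlled by its travel time. For
$1<b\le\infty$, let
\[
\tau_i(u,b)=\sum_{t\ge u}\min(1,|y_i^t|)\,1\{|y_i^t|<b\}.
\]

\begin{lemma}\label{lem:time}
The following hold for large $n$.
\begin{enumerate}\itemsep=0pt
\item For $t\ge t_0$, we have $|y_i^{t+1}|\le|y_i^t|/2$ if $|y_i^t|\le1$, and
$|y_i^{t+1}|\le|y_i^t|-c/\rho_t(y_i^t)$ if $|y_i^t|\ge1$. There is a constant
$R_1\ge R_0$ such that $|y_i^t|\le\max(|y_i^v|,R_1)$ for all $0\le v\le t$.
Also $|J_i(u)|\le C\tau_i(u,\infty)$.
\item For $v\in\{0,1\}$ and $b_i=\min(b,|x_i^{(v)}|)$,
\[\tau_i(t_0,b)\le C\log(2+b_i)+C\int_0^{b_i}\bar F_n^{(v)}(r)\,dr.\]
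\item Let $u\ge t_0$, $nu\le b<\infty$ and $\omega_u\le\delta\le1$. Suppose that
$|n\rho_t(y_i^t)-1|\le\delta$ whenever $t\ge u$ and $|y_i^t|\ge b$. Then
\[
\Bigl|J_i(u)-\frac{X_i}n\Bigr|\le
C\Bigl\{\frac{\delta|X_i|+\min(|X_i|,b)}n+\tau_i(u,b)\Bigr\}.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:time}. The lemma yields an exact criterion
for consistency, proved in Appendix~\ref{app:slln}.

\begin{theorem}\label{thm:slln}
Assume C1 and C2. If $E|X|^{1/2}<\infty$, then $\hmu\to0$ almost surely. If
$E|X|^{1/2}=\infty$, then $\limsup_n|\hmu|=\infty$ almost surely.
\end{theorem}

\subsection{Central Limit Theorem}

The influence function is built by carrying a test function backward through
the iterations. For a differentiable map $g$ into $\real^d$, with Jacobian
$\nabla g$, define
\begin{equation}\label{eq:L}
(\cL_Gg)(y)=g(\eta_G(y))+\int\nabla g(\eta_G(x))\,
\frac{\{y-\eta_G(x)\}\,w(y-x)}{\rho_G(x)}\,dG(x).
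\end{equation}
We say that a functional $\Theta$ on a convex set of probability measures has
derivative $g_G$ if
\[
\Theta(G_1)-\Theta(G_0)=\int_0^1\!\!\int g_{G_\theta}\,d(G_1-G_0)\,d\theta,
\qquad G_\theta=(1-\theta)G_0+\theta G_1.
\]
Bounded data are covered by the next lemma, proved in Appendix~\ref{app:core}.

\begin{lemma}\label{lem:core}
Let $G$ range over the probability measures on a closed ball $H$. Then
$\cB^tG$ converges to the point mass at some $T(G)$, and $T$ has derivative
\[h_G=\lim_{t\to\infty}\cL_G\cL_{\cB G}\cdots\cL_{\cB^tG}\,\mathrm{id}.\]
The map $G\mapsto h_G$ is bounded and continuous from the weak topology into
$C^1(H)$.
\end{lemma}

Heavy-tailed data are reduced to this case by two iterations, apart from a
small fraction of the points. To state this, let
\[
k(x,y)=\frac{\ab{x}\ab{y}}{\ab{x-y}},\qquad Q_G(x)=\int k(x,y)\,dG(y),\qquad
e_n=\max(n^{-1/2},n^{1/\alpha-2}).
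\]
The quantity $Q_G$ controls both the size of an update and its sensitivity. We
distinguish two cases:
\begin{itemize}\itemsep=0pt
\item[(A)] C3 holds with $4/5<\alpha<1$;
\item[(B)] C3 and C4 hold with $1/2<\alpha<1$ and $\alpha\ne2/3$.
\end{itemize}

\begin{lemma}\label{lem:two}
In cases (A) and (B) there are constants $A,\gamma,\epsilon>0$ and $p>1$ with
the following property. Let $Z=n^\gamma$. With probability $1-O(n^{-3})$, both
$G=F_n^{(1)}$ and $G=F_{n-1}^{(1)}$ satisfy $\bar G(Z)\le n^{-\epsilon}e_n$ and
\begin{equation}\label{eq:good}
\bar G(r)\le Ar^{-p}\quad(1\le r\le4Z),\qquad Q_G(z)\le A\quad(|z|\le4Z).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:two}. We now split the process at the time
$t_n=\lceil\log^3n\rceil$. The iterations before $t_n$ produce the first term
of (\ref{eq:two}), and the later ones produce the second. This is the content
of the next two lemmas, proved in Appendices~\ref{app:early}
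and~\ref{app:late}.

\begin{lemma}\label{lem:early}
In cases (A) and (B), $F^{(2)}$ has bounded support, and
\begin{equation}\label{eq:phi}
\varphi=\cL_F\,\cL_{F^{(1)}}\,h_{F^{(2)}}
\end{equation}
is well defined and odd. If $\alpha>2/3$, then $E|\varphi(X)|^2<\infty$ and
$a_{t_n}=n^{-1}\sum_i\varphi(X_i)+o_p(n^{-1/2})$. If $\alpha<2/3$, then
$a_{t_n}=o_p(n^{1/\alpha-2})$.
\end{lemma}

\begin{lemma}\label{lem:late}
\begin{enumerate}\itemsep=0pt
\item In case (A), $\hmu-a_{t_n}=o_p(n^{-1/2})$.
\item Assume C3 with $\alpha<1/2$, or C3 and C4 with $\alpha<1$. Then
$\sum_i|X_i|=O_p(n^{1/\alpha})$ and
\[\hmu-a_{t_n}=\frac1{n^2}\sum_{i=1}^nX_i+o_p(n^{1/\alpha-2}).\]
If moreover $\alpha\le1/2$, then $a_{t_n}=o_p(n^{1/\alpha-2})$.
\end{enumerate}
\end{lemma}

Since the index in C3 can be lowered below one, and since
$n^{1/\alpha-2}=o(n^{-1/2})$ for $\alpha>2/3$, these lemmas give the following
theorem.

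\begin{theorem}\label{thm:clt}
Assume C1--C3 with $\alpha>4/5$, or C1--C4 with $\alpha>2/3$. Then
\[
\sqrt n\,\hmu=\frac1{\sqrt n}\sum_{i=1}^n\varphi(X_i)+o_p(1)
\rightsquigarrow N(0,\Sigma),\qquad\Sigma=E\,\varphi(X)\varphi(X)^\top,
\]
where $\varphi$ is given by (\ref{eq:phi}).
\end{theorem}

In particular, the theorem covers every symmetric distribution with finite
variance, in every dimension, with no smoothness assumption.

\subsection{Stable limit theorem}

Below the index $2/3$, Lemmas~\ref{lem:early} and~\ref{lem:late} show that the
second term of (\ref{eq:two}) takes over.

\begin{theorem}\label{thm:stable}
Assume C1--C3 with $\alpha<1/2$, or C1--C4 with $\alpha<2/3$. Then
\[\hmu=\frac1{n^2}\sum_{i=1}^nX_i+o_p(n^{1/\alpha-2}).\]
Consequently, if $n^{-1/\alpha}\sum_iX_i$ converges in distribution to a stable
law, then $n^{2-1/\alpha}\hmu$ converges to the same law, whatever the weight
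function.
\end{theorem}

\section{Application to robust location estimation}\label{sec:app}

\subsection{Student-$t$ distributions}

The Student-$t$ distribution with $\alpha$ degrees of freedom has density
proportional to $(1+|x|^2/\alpha)^{-(\alpha+d)/2}$. It satisfies C3, and it
satisfies C4 when $d\ge2$. For $\alpha<2$, the sums $n^{-1/\alpha}\sum_iX_i$
converge to a nondegenerate isotropic $\alpha$-stable law $S_\alpha$.
Theorems~\ref{thm:slln}--\ref{thm:stable} therefore give the following.

\begin{corollary}
Let $w$ satisfy C2 and let the data be Student-$t$ with $\alpha$ degrees of
freedom. In every dimension, $\hmu$ is strongly consistent if and only if
$\alpha>1/2$. For $d\ge2$,
\[
\sqrt n\,\hmu\rightsquigarrow N(0,\Sigma)\quad\text{if }\alpha>\tfrac23,\qquad
n^{2-1/\alpha}\,\hmu\rightsquigarrow S_\alpha\quad\text{if }\alpha<\tfrac23.
\]
For $d=1$, the first limit holds if $\alpha>4/5$ and the second if
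$\alpha<1/2$.
\end{corollary}

Thus the index $2/3$ in Theorem~\ref{thm:clt} cannot be lowered. For Cauchy
data the blurring estimator is asymptotically normal at the usual rate. For
$\alpha<1/2$ its error tends to infinity in probability.

\subsection{Breakdown and early stopping}

The squared counts behind (\ref{eq:two}) are not peculiar to C2. The next
result, proved in Appendix~\ref{app:break}, applies to the normal weight, the
double exponential weight, and every other positive symmetric log-concave
density, after division by $w(0)$.

\begin{theorem}\label{thm:break}
Let $w$ be even, positive and continuous, with $w\le w(0)=1$ and $|x|w(x)\to0$
as $|x|\to\infty$. Split a fixed sample into groups of sizes $n_1,n_2\ge1$, and
translate the second group by $y$. Then
\[\hmu=\frac{n_2^2}{n_1^2+n_2^2}\,y+o(|y|)\qquad\text{as }|y|\to\infty.\]
In particular, the breakdown point of $\hmu$ in the sense of \citet{Donoho} is
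$1/n$.
\end{theorem}

In their simulations, \citet{CFHH} stop the process and take the median of the
points. Theorem~\ref{thm:break} shows that this differs in an essential way
from using $\hmu$. Under C2, stopping at time $t_n$ restores the breakdown
point at no asymptotic cost.

\begin{corollary}
Assume C2, and let $\widetilde\mu_n$ be the coordinatewise median of the points
$x_i^{(t_n)}$. It has the same finite-sample breakdown point as the sample
median. Under the conditions of Theorem~\ref{thm:clt},
$\sqrt n\,\widetilde\mu_n\rightsquigarrow N(0,\Sigma)$. Under those of
Theorem~\ref{thm:stable}, $\widetilde\mu_n=o_p(n^{1/\alpha-2})$.
\end{corollary}

Indeed, no point moves by more than $n\sup|\psi|$ in one iteration, whatever
the data. This gives the first claim. By Lemma~\ref{lem:time}(i), more than
half of the points lie within $C2^{-t_n}$ of $a_{t_n}$ at time $t_n$. The other
claims then follow from Lemmas~\ref{lem:early} and~\ref{lem:late}.

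\section{Conclusion}

For weights of Huber type and symmetric data, half a moment is necessary and
sufficient for strong consistency of the blurring estimator. For spherical data
in two or more dimensions, its limit law changes from normal to stable at tail
index $2/3$. Both thresholds arise from the slow return of the most extreme
observations, which no analysis of a fixed number of iterations can detect.

We have not determined the limit law at $\alpha=2/3$, nor on the line for
$1/2\le\alpha\le4/5$, where all outliers share two directions of travel and can
meet. Theorems~\ref{thm:slln}--\ref{thm:stable} do not cover weights with
exactly normal or exponential tails.

\appendix
\section{Appendix}

We begin with some elementary bounds. By C2, $\psi$ is bounded and
$|\nabla\psi(x)|\le C/\ab{x}$. Considering $|y|\le|x|/2$ and $|y|>|x|/2$
separately, we get
\begin{equation}\label{eq:psi}
|\psi(x-y)-\psi(x)|\le C\min(1,|y|/|x|).
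\end{equation}
If $G$ gives mass at least $1/2$ to a fixed ball, then
\begin{equation}\label{eq:basic}
\rho_G(x)\ge c/\ab{x},\qquad|\eta_G(x)|\le C\min\{\ab{x},Q_G(x)\}.
\end{equation}
Since $\ab{y}\le\ab{x}\ab{x-y}$, the first of the following bounds always
holds:
\begin{equation}\label{eq:k}
k(x,y)\le\ab{x}^2;\qquad
k(x,y)\le3\min(\ab{x},\ab{y})\quad\text{if }|y-x|\ge|x|/2.
\end{equation}
Under C4 the direction of $X$ is uniform given $|X|$, so the distance from a
point $z\ne0$ to the line $\real X$ satisfies
\begin{equation}\label{eq:line}
\begin{split}
P\{\dist(z,\real X)\le r\mid|X|\}&\le Cr/|z|,\\
E\bigl[\{1+\dist(z,\real X)\}^{-1}\mid|X|\bigr]&\le C\log(2+|z|)/\ab{z}.
\end{split}
\end{equation}

Write $\ell=\log n$. By Bernstein's inequality, independent copies $\xi_j$ of a
variable $\xi\in[0,B]$ satisfy
\begin{equation}\label{eq:bern}
\frac1n\sum_{j=1}^n\xi_j\le2E\xi+CB\ell/n
\end{equation}
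with high probability. Here and below this phrase means that, by the choice of
$C$, the failure probability can be made smaller than any given power of $1/n$.
The functions $Q_G$ and $\rho_t$ change by at most a constant factor when their
argument moves by at most one. By a union bound over a net, the bounds that we
derive for them from (\ref{eq:bern}) hold simultaneously on any ball of radius
polynomial in $n$. For tail functions we use a union bound over dyadic radii.

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}
\begin{proof}
(i) For $|y|\le|x|/2$ we have $w(y-x)\ge w(x)(1-C|y|/|x|)$. Hence
\begin{equation}\label{eq:lower}
\rho_G(x)\ge\int_{|y|\le|x|/2}w(y-x)\,dG(y)\ge w(x)(1-Cm),
\end{equation}
and $s\le1.1$ if $m_0$ is small. By (\ref{eq:psi}),
$\int\psi(y-x)\,dG(y)=-\psi(x)+O(m)$. Since $1/\rho_G(x)=s/w(x)\le Cs|x|$, the
expansion of $\eta_G(x)$ follows. Finally, $|1-s|+Cm_0s\le1-s/2$ for
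$0<s\le1.1$ and small $m_0$.

(ii) We have $\rho_G(0)=1+O(\omega)$. For $|x|\le1$, the numerator
$\int yw(y-x)\,dG(y)$ of $\eta_G(x)$ and its derivative are $O(\omega)$, while
$\rho_G(x)\ge c$ and $|\nabla\rho_G(x)|\le C$. So $\eta_G$ and $\nabla\eta_G$
are $O(\omega)$ on the unit ball. For $|x|\ge1$ we have $m_G(|x|)\le\omega$ and
\begin{equation}\label{eq:speed}
s|x|=|\psi(x)|/\rho_G(x)\ge c/\rho_G(x)\ge c.
\end{equation}
Therefore
\begin{equation}\label{eq:moving}
\eta_G(x)-\eta_G(0)=(1-s)x+O(\omega s|x|),
\end{equation}
and we conclude as in (i).
\end{proof}

\subsection{Proof of Lemma \ref{lem:pop}}\label{app:pop}
\begin{proof}
Fix $r_0\in(0,1]$. Let $G$ be symmetric, let $R\ge r_0$, and suppose that
$G\{|y|>R\}\le\epsilon\le1/2$. For $|x|\le R$ and a unit vector $v$,
\[
\rho_G(x)\{R-v^\top\eta_G(x)\}=\int(R-v^\top y)\,w(y-x)\,dG(y).
\]
The integrand is nonnegative for $|y|\le R$, and it is always at least
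$-|\psi(y-x)|$. The set $\{|y|\le R,\ v^\top y\le0\}$ has mass at least $1/4$,
and there the integrand is at least $cR/(1+2R)$. If $\epsilon$ is small in
terms of $r_0$, the integral is therefore at least $cr_0$. As $\rho_G\le1$, it
follows that $\eta_G$ maps the ball of radius $R$ into the ball of radius
$R-cr_0$.

Every $F^{(t)}$ is symmetric. Start from an $R$ with $F\{|y|>R\}\le\epsilon$
and iterate. After finitely many steps $F^{(t)}\{|y|>r_0\}\le\epsilon$, and
the case $R=r_0$ shows that this persists.
\end{proof}

\subsection{Proof of Lemma \ref{lem:time}}\label{app:time}
\begin{proof}
(i) For $t\ge t_0$ we have $y_i^{t+1}=\eta_G(y_i^t)-\eta_G(0)$, where $G$ is
the empirical distribution of the $y_j^t$. If $\omega_t\le m_0$, then
Lemma~\ref{lem:step}(ii) and (\ref{eq:speed}) give the two inequalities, and
hence $\omega_{t+1}\le\omega_t$. By induction they hold for all $t\ge t_0$.
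For $t<t_0$, a point with $|y_i^t|\ge R_0$ moves inward by
Lemma~\ref{lem:step}(i), and any other point is mapped into a fixed ball by
(\ref{eq:basic}). This gives $R_1$. The bound on $J_i$ follows from
$|\psi(y)|\le C\min(1,|y|)$.

(ii) Part (i) gives the following count, for $r\ge1$:
\begin{equation}\label{eq:count}
\#\{t\ge t_0:r\le|y_i^t|<2r\}\le1+Cr\sup_t\sup_{r\le|y|<2r}\rho_t(y).
\end{equation}
For $|y|\ge r>2R_1$, part (i) also gives
$\rho_t(y)\le C/r+\bar F_n^{(v)}(r/2)$. For smaller $r$ we use $\rho_t\le1$.
Sum (\ref{eq:count}) over dyadic $r\le\max(b_i,R_1)$. The times at which
$|y_i^t|<1$ add at most $2$ to $\tau_i$.

(iii) Since $\rho_t(y_i^t)\ge1/n$, each step has length at most $Cn$, and so
$|y_i^u-X_i|\le Cb$. If $|y_i^u|<b$, then $|X_i|\le Cb$ and
$|J_i(u)|\le C\tau_i(u,b)$, which proves the claim. Otherwise
$|X_i|\ge|y_i^u|\ge b$. Let $u'$ be the first time at which $|y_i^t|<b$. For
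$u\le t<u'$, put $s_t=w(y_i^t)/\rho_t(y_i^t)$. By the hypothesis and
(\ref{eq:moving}),
\[
\frac{n\psi(y_i^t)}{\rho_t(0)}=\{1+O(\delta)\}s_ty_i^t
=y_i^t-y_i^{t+1}+O(\delta s_t|y_i^t|).
\]
As $s_t|y_i^t|\le2(|y_i^t|-|y_i^{t+1}|)$, the sum over these times is
$X_i+O(b+\delta|X_i|)$. The times $t\ge u'$ contribute at most $C\tau_i(u,b)$
to $J_i(u)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:slln}}\label{app:slln}
\begin{proof}
Put $Y_i=\ab{X_i}^{1/2}$ and $V_n=Y_1+\dots+Y_n$. Since
$\min(|X_i|,|X_j|)\le Y_iY_j$, Lemma~\ref{lem:time}(ii) gives
\begin{equation}\label{eq:half}
\tau_i(t_0,\infty)\le C\log(2+|X_i|)+\frac Cn\sum_j\min(|X_i|,|X_j|)
\le CY_iV_n/n.
\end{equation}
If $|X_i|\le M$, then $\tau_i(u,\infty)\le C_M2^{-u}$ by
Lemma~\ref{lem:time}(i). Suppose that $EY_1<\infty$. By (\ref{eq:identity})
and the strong law of large numbers,
\[
\limsup_n|\hmu|\le C_M2^{-u}+C\,EY_1\,E[Y_1;|X_1|>M]\qquad\text{a.s.}
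\]
Let $u\to\infty$ and then $M\to\infty$.

Now suppose that $EY_1=\infty$. Then
\begin{equation}\label{eq:kesten}
\limsup_nY_n/V_{n-1}=\infty\qquad\text{a.s.}
\end{equation}
This is due to \citet{Kesten}; see also \citet{Erickson}. We include a proof.
Let $\lambda(y)=E\min(Y_1,y)$. Both $\lambda(y)$ and $y/\lambda(y)$ are
nondecreasing, so $E[Y_1/\lambda(Y_1);Y_1>a]\ge\{\lambda(b)-a\}/\lambda(b)$ for
all $a,b>0$. The right side tends to one as $b\to\infty$, and therefore
$E[Y_1/\lambda(Y_1)]=\infty$. Fix $K\ge1$ and let
$N(y)=\#\{n\ge0:KV_n<y\}$. Markov's inequality for $\sum_j\min(Y_j,y)$ shows
that $N(y)\ge y/\{2K\lambda(y)\}$ with probability at least $1/2$. Hence
\[
\sum_{n\ge0}P(Y_{n+1}>KV_n\mid Y_1,\dots,Y_n)=\int N(y)\,P(Y_1\in dy)
\]
has infinite integral over every event of probability at least $3/4$. The
series thus diverges with positive probability, and almost surely by the
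Hewitt--Savage law. The conditional Borel--Cantelli lemma gives
(\ref{eq:kesten}).

Take $\delta$ so small that $C\delta\le1/2$ in Lemma~\ref{lem:time}(iii). By
Lemma~\ref{lem:pop} we can fix $u$ such that $\omega_u\le\delta$ for all large
$n$. Let $b=2V_{n-1}^2$, so that $b\ge n^2$ for large $n$. The points with
$i<n$ always satisfy $|y_i^t|\le b/2$. Hence $n\rho_t(y_n^t)=1+O(1/n)$ whenever
$|y_n^t|\ge b$. Lemma~\ref{lem:time}(ii) gives $\tau_n(u,b)\le Cb/n$, and then
part (iii) gives $|J_n(u)|\ge(|X_n|/2-Cb)/n$. For $i<n$, the term $j=n$ in
(\ref{eq:half}) is at most the term $j=i$, so
$\sum_{i<n}|J_i(u)|\le CV_{n-1}^2/n$. Thus
\[|\hmu|\ge(|X_n|/2-Cb)/n^2-|a_u|,\]
which is unbounded by (\ref{eq:kesten}).
\end{proof}

\subsection{Proof of Lemma \ref{lem:core}}\label{app:core}
\begin{proof}
The proof rests on the summability of the diameters, which \citet{Ganguly} also
use to obtain stability for compactly supported data. Let $H_0=H$, let
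$H_{t+1}$ be the convex hull of the support of $\cB^tG$, and let $\Delta_t$ be
the diameter of $H_t$. The map $\eta_{\cB^tG}$ takes its values in
$H_{t+1}\subset H_t$. For $x,y\in H$ the ratio $w(y-x)/\rho_{\cB^tG}(x)$ is at
least some $c>0$. All the averages in one update therefore share a component of
mass $c$, and $\Delta_t\le C(1-c)^t$. So the mean $T_t(G)$ of $\cB^tG$
converges uniformly to a limit $T(G)$, at which $\cB^tG$ concentrates.

Along a segment of measures,
\[
\frac{\partial}{\partial\theta}\eta_{G_\theta}(x)=
\int\frac{\{y-\eta_{G_\theta}(x)\}w(y-x)}{\rho_{G_\theta}(x)}\,d(G_1-G_0)(y).
\]
Suppose that $\Theta$ has a derivative $g_G$ that is continuous into $C^1(H)$.
Then
\[
\Theta(\cB G_{\theta'})-\Theta(\cB G_\theta)=
\int\tilde g\circ\eta_{G_{\theta'}}\,dG_{\theta'}
-\int\tilde g\circ\eta_{G_\theta}\,dG_\theta,
\]
where $\tilde g\to g_{\cB G_\theta}$ in $C^1(H)$ as $\theta'\to\theta$.
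Dividing by $\theta'-\theta$, we see that $\Theta\circ\cB$ has the continuous
derivative $\cL_Gg_{\cB G}$. By induction, $T_t$ has the continuous derivative
$h_t=\cL_G\cdots\cL_{\cB^{t-1}G}\,\mathrm{id}$. Also $\int h_t\,dG=T_t(G)$,
because $\int\cL_Gg\,dG=\int g\,d\cB G$.

For any $G$ we have
\begin{equation}\label{eq:grad}
\nabla\eta_G(y)=-\frac1{\rho_G(y)}\int\{x-\eta_G(y)\}\nabla w(x-y)^\top dG(x).
\end{equation}
So for $x,y\in H_t$ we have $\nabla\eta_{\cB^tG}(y)=O(\Delta_t)$, and also
$w(y-x)/\rho_{\cB^tG}(x)=1+O(\Delta_t)$. Differentiating (\ref{eq:L}) gives, on
$H_t$,
\[
\nabla(\cL_{\cB^tG}\,g)=\int\nabla g\,d\cB^{t+1}G
+O\Bigl(\Delta_t\sup_{H_{t+1}}|\nabla g|\Bigr).
\]
The $t$th operator thus enlarges the supremum of the gradient by a factor of at
most $1+C\Delta_t$, and $\cL_{\cB^tG}\,\mathrm{id}-\mathrm{id}$ has gradient
$O(\Delta_t)$ on $H_t$. Since $\prod_t(1+C\Delta_t)\le C$, we obtain
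$\sup_H|\nabla h_{t+1}-\nabla h_t|\le C\Delta_t$. Hence $h_t$ converges in
$C^1(H)$, uniformly in $G$, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:two}}\label{app:two}
\begin{proof}
We treat $G=F_n^{(1)}$; the proof for $n-1$ observations is the same. Write
$z_j=x_j^{(1)}$. Statements about the sample below hold with high probability.
In particular, (\ref{eq:basic}) applies to $F_n$.

\emph{Tails after one iteration.} Use (\ref{eq:k}) where $|y-x|\ge|x|/2$, and
use C3 on dyadic shells around $x$ elsewhere. This gives
\begin{equation}\label{eq:QF}
Q_F(x)\le C\ab{x}^{1-\alpha}\log(2+|x|).
\end{equation}
For $|x|\le n$, apply (\ref{eq:bern}) to $k(x,X_j)\le\ab{x}^2$. For $|x|>n$,
use $|\eta_{F_n}(x)|\le C\ab{x}$. We obtain, for all $x$,
\[
|\eta_{F_n}(x)|\le q(x):=C\{\ab{x}^{1-\alpha}\log(2+|x|)+|x|^2\ell/n\}.
\]
Fix $1<p_0<\alpha/(1-\alpha)$, taking $p_0=2$ if $\alpha>2/3$. By C3,
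$P\{q(X)\ge r\}\le C\pi(r)$, where $\pi(r)=r^{-p_0}+(rn/\ell)^{-\alpha/2}$.
Since $\pi(r)\ge\ell/n$ for $r\le n$, (\ref{eq:bern}) gives
\begin{equation}\label{eq:tail}
\bar G(r)\le C\pi(r),\qquad1\le r\le n.
\end{equation}
If $p\le p_0$ and $\gamma<\alpha/(2p-\alpha)$, then $\pi(r)\le Cr^{-p}$ for
$1\le r\le4Z$.

In case (A), take $p=2$ and $1/4<\gamma<\alpha/(4-\alpha)$. Then
$\pi(Z)\le Cn^{-2\gamma}$, and $2\gamma>1/2$. In case (B), take $\gamma$
slightly below $\min\{1/2,\alpha/(2-\alpha)\}$, and then take $p$ slightly
above one. If $\alpha>2/3$, the exponents $2\gamma$ and $(1+\gamma)\alpha/2$ in
$\pi(Z)$ both exceed $1/2$. If $\alpha<2/3$, then $\pi(Z)\le Cn^{-\gamma}$ and
$\gamma>2-1/\alpha$, because
\[
\frac\alpha{2-\alpha}-\Bigl(2-\frac1\alpha\Bigr)
=\frac{(2-3\alpha)(1-\alpha)}{\alpha(2-\alpha)}>0.
\]
This proves both claims about $\bar G$.

Let $|z|\le4Z$. By (\ref{eq:k}) and $p>1$, the points with $|z_j-z|\ge|z|/2$
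contribute at most $C$ to $Q_G(z)$. Let $Q^*(z)$ be the contribution of the
remaining points. In case (A), $Q^*(z)\le\ab{z}^2\bar G(|z|/2)\le C$, and the
proof is complete.

\emph{The bound on $Q^*$ in case (B).} Let $L=n^\beta$, where
\[\max\{(1+\gamma)/2,\ 1/(1+\alpha)\}<\beta<1/(2-\alpha).\]
Such a $\beta$ exists because $\gamma<\alpha/(2-\alpha)$ and $\alpha>1/2$.

Suppose that $|X_j|>L$. By (\ref{eq:bern}),
$m_{F_n}(|X_j|)\le m_{F_n}(L)\le CL^{-\alpha}=o(L/n)$. The integral in
(\ref{eq:lower}) omits the weight $1/n$ of the point $X_j$ itself. Adding this
weight gives $1/s\ge1+cL/n$ in Lemma~\ref{lem:step}(i). Hence
$|z_j|\ge cL^2/n>6Z$, and this point does not contribute to $Q^*(z)$.

Suppose that $|X_j|\le L$, and condition on $X_j=x$. Let $\perp$ denote
projection onto the orthogonal complement of $x$. Then
\[z_j^\perp=\frac1{n\rho_{F_n}(x)}\sum_{i\ne j}X_i^\perp w(X_i-x).\]
The summands are independent, and they are centered by C4. They are bounded by
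$C\min(1,|X_i|/\ab{x})$, so their second moments are at most
$C\ab{x}^{-\alpha}$. By Bernstein's inequality and $\beta<1/(2-\alpha)$,
\[
\dist(z_j,\real X_j)\le C\ab{x}\{(\ab{x}^{-\alpha}\ell/n)^{1/2}+\ell/n\}\le C.
\]
Both conclusions hold for all $j$ at once. Consequently,
\[
Q^*(z)\le\frac{C\ab{z}^2}n\sum_j
\frac{1\{q(X_j)\ge|z|/2\}}{1+\dist(z,\real X_j)}.
\]
The terms of this sum are independent and lie in $[0,1]$. By (\ref{eq:line})
and (\ref{eq:bern}),
\[Q^*(z)\le C\ab{z}^{1-p}\log(2+|z|)+CZ^2\ell/n\le C.\qedhere\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:early}}\label{app:early}
\begin{proof}
\emph{A truncated statistic.} Let $\Lambda_n$ be the convex set of probability
measures satisfying (\ref{eq:good}). By (\ref{eq:basic}), there is a constant
$R$ such that $|\eta_G(z)|\le R$ for $G\in\Lambda_n$, $|z|\le4Z$ and large $n$.
Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to one for
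$|z|\le Z$ and to zero for $|z|\ge2Z$, with $|\nabla\chi|\le C$. Let $\nu_G$ be
the image of $G$ under $\zeta_G=\chi\eta_G$, and put $\Theta(G)=T(\nu_G)$. The
measure $\nu_G$ lives on the ball of radius $R$. The chain rule of
Appendix~\ref{app:core} shows that $\Theta$ has the following derivative on
$\Lambda_n$, where $h=h_{\nu_G}$:
\[
g_G(z)=h(\zeta_G(z))+\int\chi(x)\nabla h(\zeta_G(x))
\frac{\{z-\eta_G(x)\}w(z-x)}{\rho_G(x)}\,dG(x).
\]
By (\ref{eq:grad}), $|\nabla\eta_G(z)|\le CQ_G(z)\le C$ for $|z|\le4Z$. The
integrand and its derivative in $z$ are at most $Ck(z,x)$. For $|z|>4Z$ they
are at most $C\chi(x)\ab{x}$ and $C\chi(x)\ab{x}/|z|$, respectively. By
(\ref{eq:good}), it follows that $|g_G|\le C$ and
$|\nabla g_G(z)|\le C\min(1,Z/|z|)$. Hence
\begin{equation}\label{eq:BL}
|g_G(z)-g_G(z')|\le C\min\bigl\{1,\ |z-z'|\min(1,Z/|z'|)\bigr\}.
\end{equation}
Here we used the gradient bound if $|z'|\le Z$ or $|z-z'|\le|z'|/2$, and the
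bound on $g_G$ otherwise.

Suppose that $G_n\in\Lambda_n$ and $G_n\to F^{(1)}$ weakly. Such sequences
exist by Lemma~\ref{lem:two}. Passing to the limit, we see that $F^{(1)}$ has a
finite mean and that $|\eta_{F^{(1)}}|\le R$ everywhere. So $F^{(2)}$ has
bounded support, and $\nu_{G_n}\to F^{(2)}$. By Lemma~\ref{lem:core} and
$k(z,x)\le\ab{z}^2$,
\begin{equation}\label{eq:gconv}
g_{G_n}\to g:=\cL_{F^{(1)}}h_{F^{(2)}}\qquad\text{in $C^1$ on compact sets}.
\end{equation}
The functions $g$ and $\nabla g$ are bounded, $w(y-x)/\rho_F(x)\le C\ab{y}$,
and $E|\eta_F(X)|<\infty$. Hence $\varphi=\cL_Fg$ is well defined. By symmetry,
$g$ and $\varphi$ are odd.

Extend $\Theta$ by zero outside $\Lambda_n$, and put
\[
S_n=\Theta(F_n^{(1)}),\qquad U_n=n\{\Theta(F_n^{(1)})-\Theta(F_{n-1}^{(1)})\}.
\]
The statistic $S_n$ is odd, so $ES_n=0$. The Efron--Stein inequality states
that $E|S-ES|^2\le\sum_iE|S-S_{(i)}|^2$ for a function $S$ of independent
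variables and any functions $S_{(i)}$ that do not involve the $i$th variable
\citep{Efron,BLM}. Hence, for every odd $\phi\in L^2(F)$,
\begin{equation}\label{eq:ES}
E\Bigl|S_n-\frac1n\sum_i\phi(X_i)\Bigr|^2\le\frac1nE|U_n-\phi(X_n)|^2.
\end{equation}

\emph{The effect of one observation.} Let $\mathcal E_n$ be the event that
$F_n^{(1)}$ and $F_{n-1}^{(1)}$ belong to $\Lambda_n$ and that (\ref{eq:basic})
holds for $F_n$ and $F_{n-1}$. Since $|U_n|\le2Rn$, we have
$E[|U_n|^2;\mathcal E_n^c]=O(1/n)$. On $\mathcal E_n$, let $\tilde g$ be the
average of $g_G$ over the segment from $F_{n-1}^{(1)}$ to $F_n^{(1)}$. With
$z_j=\eta_{F_n}(X_j)$ and $z_j'=\eta_{F_{n-1}}(X_j)$, we have the exact
formulas
\begin{align}
U_n&=\tilde g(z_n)-\int\tilde g\,dF_{n-1}^{(1)}
+\sum_{j<n}\{\tilde g(z_j)-\tilde g(z_j')\},\label{eq:U}\\
z_j-z_j'&=\frac{(X_n-z_j')\,w(X_n-X_j)}{n\rho_{F_n}(X_j)}.\label{eq:dz}
\end{align}
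If $|X_j|\le2|X_n|$, then $|z_j'|\le C\ab{X_n}$. Otherwise
$w(X_n-X_j)/\rho_{F_n}(X_j)\le C$. In both cases
$|z_j-z_j'|\le C\{k(X_n,X_j)+|z_j'|\}/n$, and (\ref{eq:BL}) gives
\begin{equation}\label{eq:term}
|\tilde g(z_j)-\tilde g(z_j')|\le C\min\{1,k(X_n,X_j)/n\}+C\min(|z_j'|,Z)/n.
\end{equation}
The last terms have a bounded sum by (\ref{eq:good}). Therefore, on
$\mathcal E_n$,
\[|U_n|\le C(1+W),\qquad W=\sum_{j<n}\min\{1,k(X_n,X_j)/n\}.\]
Given $X_n=y$, the variable $W$ is a sum of independent terms in $[0,1]$. Its
conditional $L^3$ norm is thus at most $C\{1+E(W\mid X_n=y)\}$. The conditional
mean is at most $Q_F(y)$. For $|y|>n$, (\ref{eq:k}) also bounds it by
$nP(|X|\ge n/2)+E\min(n,3\ab{X})\le Cn^{1-\alpha}$.

If $\alpha<2/3$, these bounds and (\ref{eq:QF}) give
$EW^2\le C\ell^2n^{2-3\alpha}$. By (\ref{eq:ES}) with $\phi=0$,
\[E|S_n|^2\le C\ell^2n^{1-3\alpha}=o(n^{2/\alpha-4}),\]
since the two exponents differ by $(2-3\alpha)(1-\alpha)/\alpha$.

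If $\alpha>2/3$, then $Q_F(X)$ has a moment of some order greater than two. So
the variables $|U_n|^2$ are uniformly integrable. To find the limit of $U_n$,
replace $X_n$ by an independent copy $Y$ of $X$ that does not depend on $n$.
This leaves the law of $(U_n,X_n)$ unchanged. Almost surely, $\mathcal E_n$
holds for all large $n$, and $\tilde g\to g$ in the sense of (\ref{eq:gconv}).
The first two terms of (\ref{eq:U}) tend to $g(\eta_F(Y))$ and zero. By
(\ref{eq:dz}) and the strong law, the part of the sum with $|X_j|\le M$ tends
to
\[
\int_{|x|\le M}\nabla g(\eta_F(x))\frac{\{Y-\eta_F(x)\}w(Y-x)}{\rho_F(x)}\,dF(x).
\]
By (\ref{eq:term}), the rest is at most
$Cn^{-1}\sum_{|X_j|>M}\{\ab{Y}^2+\min(|z_j'|,Z)\}$. Its upper limit tends to
zero as $M\to\infty$, because (\ref{eq:good}) makes $\min(|z|,Z)$ uniformly
integrable. Thus $U_n\to\varphi(Y)$ almost surely, and hence in $L^2$. In
particular $\varphi\in L^2(F)$, and (\ref{eq:ES}) yields
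$S_n=n^{-1}\sum_i\varphi(X_i)+o_p(n^{-1/2})$.

\emph{Comparison with the process.} It remains to prove that
$a_{t_n}-S_n=o_p(e_n)$. We work on $\mathcal E_n$. Let $G=F_n^{(1)}$, and let
$\nu_t$ be the empirical distribution of those $x_i^{(t)}$ for which
$|x_i^{(1)}|<Z$. These points satisfy $|x_i^{(2)}|\le R$. By
Lemma~\ref{lem:time}(i), they satisfy
\begin{equation}\label{eq:inner}
|y_i^t|\le C2^{-t},\qquad t\ge2.
\end{equation}
The other points have mass $\bar G(Z)$. Since $w$ and $\psi$ are bounded,
$|\eta_{F_n^{(t)}}-\eta_{\nu_t}|\le C\bar G(Z)$ on the support of $\nu_t$. Now
$T$ is translation equivariant and $T(\cB\nu_t)=T(\nu_t)$. The $C^1$ bound of
Lemma~\ref{lem:core} therefore gives
\[
|T(\nu_{t+1})-T(\nu_t)|\le C\bar G(Z)\quad(t\ge2),\qquad
|T(\nu_2)-S_n|\le C\bar G(Z).
\]
By (\ref{eq:inner}), $|T(\nu_{t_n})-a_{t_n}|\le C2^{-t_n}$. Hence
$|a_{t_n}-S_n|\le Ct_n\bar G(Z)+C2^{-t_n}$, which is $o_p(e_n)$ by
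Lemma~\ref{lem:two}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:late}}\label{app:late}
\begin{proof}
By the inequality of \citet{Daniels}, the probability that
$\bar F_n(r)>K\bar F(r)$ for some $r$ is at most $1/K$. We may therefore assume
that $\bar F_n(r)\le Cr^{-\alpha}$ for all $r>0$, with constants that depend on
$K$. Then
\begin{equation}\label{eq:sums}
\max_i|X_i|\le Cn^{1/\alpha},\quad
\sum_i\min(|X_i|,b)\le Cnb^{1-\alpha},\quad\sum_i|X_i|\le Cn^{1/\alpha}.
\end{equation}

(i) Let $G=F_n^{(1)}$. In (\ref{eq:identity}), use (\ref{eq:inner}) for the
points with $|x_i^{(1)}|<Z$, and Lemma~\ref{lem:time}(ii) with $v=1$ for the
others. This gives
\[
|\hmu-a_{t_n}|\le C2^{-t_n}+C\bar G(Z)\Bigl\{\ell+\int_0^Z\bar G(r)\,dr\Bigr\}
+C\int_Z^\infty\bar G(r)^2\,dr.
\]
The middle term is $o_p(n^{-1/2})$ by Lemma~\ref{lem:two}. For $r>n$ we have
$\bar G(r)\le\bar F_n(r)$. Together with (\ref{eq:tail}), this bounds the last
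term by $C(Z^{-3}+\ell n^{1-2\alpha})=o(n^{-1/2})$.

(ii) By Lemma~\ref{lem:time}(i), the empirical distribution $G$ of the $y_j^t$
satisfies $m_G(r)\le Cr^{-\alpha}$ and $\rho_t(y)\le C|y|^{-\alpha}$ at every
time. By (\ref{eq:speed}), $s|y|^{1-\alpha}\ge c$ for $|y|\ge1$, where
$s=w(y)/\rho_t(y)$. The bounded shift $a_{t+1}-a_t$ can therefore be absorbed
in the error term of Lemma~\ref{lem:step}(i). Whenever $|y_i^t|\ge R_0$, we get
\begin{equation}\label{eq:ray}
y_i^{t+1}=(1-s)y_i^t+O(s|y_i^t|^{1-\alpha}),\qquad
|y_i^{t+1}|\le(1-s/2)|y_i^t|.
\end{equation}

\emph{The most extreme points travel alone.} Put $b=n^{1/\alpha-\epsilon}$ and
$\sigma=bn^{-\kappa\epsilon}$. The constant $\kappa\ge4$ is chosen below, and
$\epsilon>0$ is then taken small. The set $I=\{i:|X_i|\ge b/2\}$ has at most
$Cn^\epsilon$ elements. By C3, the probability that two of these observations
lie within $bn^{-3\epsilon}$ of each other is at most
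$Cn^{2-3\epsilon}b^{-2\alpha}=o(1)$. We exclude this event.

Call $i$ free at time $t$ if, at all times $v\le t$, we have $|y_i^v|\ge b/2$
and no other point lies within $\sigma$ of $y_i^v$. For such $i$,
$n\rho_t(y_i^t)=1+O(n/\sigma)$. With $\delta_n=n/\sigma+b^{-\alpha}$,
(\ref{eq:ray}) becomes
\[
y_i^{t+1}=y_i^t-n\psi(y_i^t)+O(n\delta_n),\qquad|y_i^{t+1}|\le|y_i^t|-cn.
\]
A point is thus free at no more than $Cn^{1/\alpha-1}$ times, and the sum of
$n/|y_i^t|$ over these times is at most $C\epsilon\ell$ for large $n$. While
$i$ and $j$ are both free, (\ref{eq:psi}) gives
\[|y_i^{t+1}-y_j^{t+1}|\ge(1-Cn/|y_i^t|)\,|y_i^t-y_j^t|-Cn\delta_n.\]
Iterating, we obtain
\[
|y_i^{t+1}-y_j^{t+1}|\ge bn^{-(3+C_1)\epsilon}-Cn^{1/\alpha}\delta_n,
\]
where $C_1$ does not depend on $\kappa$ or $\epsilon$. Take $\kappa=C_1+4$.
Since $\alpha<1$, we have $n^{1/\alpha}\delta_n=o(\sigma)$ for small
$\epsilon$, and the right side exceeds $\sigma$ for large $n$.

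So a point of $I$ can cease to be free only by entering the ball of radius
$b/2$, or by coming within $\sigma$ of a point that is outside $I$ or ceased to
be free earlier. By Lemma~\ref{lem:time}(i) and induction, the $j$th point of
$I$ to do so stays within radius $b/2+j\sigma<b$ from then on. Hence every
point with $|y_i^t|\ge b$ is free.

Also $\omega_{t_n}\to0$, by Lemma~\ref{lem:pop} and the monotonicity of
$\omega_t$. Thus Lemma~\ref{lem:time}(iii) applies to every $i$, with $u=t_n$
and $\delta=o(1)$. By (\ref{eq:identity}) and (\ref{eq:sums}),
\begin{equation}\label{eq:rest}
\hmu-a_{t_n}=\frac1{n^2}\sum_iX_i+o(n^{1/\alpha-2})
+O\Bigl(\frac1n\sum_i\tau_i(t_n,b)\Bigr).
\end{equation}
It remains to bound the last term. Write $b_i=\min(b,|X_i|)$.

\emph{The case $\alpha<1/2$.} Lemma~\ref{lem:time}(ii) gives
$\tau_i(t_n,b)\le C(1+b_i)^{1-\alpha}$. The average of these bounds is at most
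$Cb^{1-2\alpha}=o(n^{1/\alpha-2})$. Also
$|a_{t_n}|\le Ct_n=o(n^{1/\alpha-2})$.

\emph{The case $\alpha\ge1/2$, under C4.} We show that the points stay close to
their initial lines, and so cannot form large groups. Let $r_t=|y_j^t|$. By
concavity, the error term in (\ref{eq:ray}) is at most
\[Cr_t^{-\alpha}(r_t-r_{t+1})\le C(r_t^{1-\alpha}-r_{t+1}^{1-\alpha}).\]
Project (\ref{eq:ray}) onto the orthogonal complement of $X_j$, use
$|1-s|\le1$, and sum over time. Whenever $|y_j^t|>R_1$, this gives
\[\dist(y_j^t,\real X_j)\le d_j:=C|X_j|^{1-\alpha}.\]
For $|y|=r>2R_1$, the points with $|y_j^t|<r/2$ contribute at most $C/r$ to
$\rho_t(y)$. Therefore
\[
\sup_t\rho_t(y)\le\frac Cr+\frac Cn\sum_j\xi_j,\qquad
\xi_j=\frac1{1+\{\dist(y,\real X_j)-d_j\}_+}.
\]
The $\xi_j$ are independent and lie in $[0,1]$. Since $\alpha\ge1/2$, we have
$P(d_j\ge v)\le C/v$ for $v\ge1$. Splitting according to whether
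$\dist(y,\real X_j)\le2d_j$, and using (\ref{eq:line}), we find
\[E\xi_j\le CE\min(1,d_j/r)+C(\log r)/r\le C(\log r)/r.\]
By (\ref{eq:bern}), with high probability
$\sup_t\rho_t(y)\le C\{(\log r)/r+\ell/n\}$ for all $y$ with
$2R_1<|y|=r\le2b$. Summing (\ref{eq:count}) over dyadic $r$ gives
\begin{equation}\label{eq:fast}
\#\{t\ge t_0:1\le|y_i^t|<b\}\le C\log^2(2+b_i)+Cb_i\ell/n.
\end{equation}
If $|X_i|\le n$, this number is at most $C\ell^2$, so
$\tau_i(t_n,b)\le2^{-t_n/2}$ for large $n$. The other points have mass at most
$Cn^{-\alpha}$. By (\ref{eq:sums}),
\[
\frac1n\sum_i\tau_i(t_n,b)\le2^{-t_n/2}+C\ell^2n^{-\alpha}
+C\ell\,b^{1-\alpha}/n=o(n^{1/\alpha-2}),
\]
because $\alpha+1/\alpha>2$. With (\ref{eq:rest}), this proves the expansion.

Finally, let $\alpha=1/2$. For fixed $u\ge t_0$,
$|a_{t_n}-a_u|\le Cn^{-1}\sum_i\min\{t_n,\tau_i(u,\infty)\}$. Split the sample
at the radii $M$ and $\sqrt n$, and use (\ref{eq:fast}) between them. Then
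\[
|a_{t_n}|\le|a_u|+C_M2^{-u}+\frac Cn\sum_{|X_i|>M}\log^2(2+|X_i|)
+Ct_nn^{-1/4}.
\]
Letting $n$, $u$ and $M$ tend to infinity in this order gives
$a_{t_n}=o_p(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:break}}\label{app:break}
\begin{proof}
In this proof, constants may depend on the fixed sample. Let $A_t$ and $B_t$ be
the means of the two groups at time $t$, and let $\Delta_t$ be the larger of
their diameters. Let $\Phi_t$ be the sum of $\psi(x_j^{(t)}-x_i^{(t)})$ over
$i$ in the first group and $j$ in the second, and let $f_t$ be the sum of the
norms of these terms. Fix a small $\delta>0$ and then a large $L$. Let $t^*$ be
the first time at which $|B_t-A_t|\le L$.

Suppose that $t<t^*$ and $\Delta_t\le\Delta_0+1$. Then $f_t\le\epsilon_L$,
where $\epsilon_L\to0$ as $L\to\infty$. The update of any point differs by at
most $2f_t$ from the update computed within its own group. The latter contracts
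the diameter by a fixed factor $q<1$, as in Appendix~\ref{app:core}. Hence
\begin{equation}\label{eq:diam}
\Delta_{t+1}\le q\Delta_t+4f_t.
\end{equation}
By induction, $\Delta_t\le q^t\Delta_0+C\epsilon_L\le\Delta_0+1$ for all
$t\le t^*$. There is thus a time $u$, not depending on $y$, such that for
$u\le t<t^*$ each denominator in (\ref{eq:bl}) is within $\delta$ of the size
of the group concerned. The terms within a group cancel in pairs, because
$\psi$ is odd. For these $t$ it follows that
\begin{align*}
n_1^2(A_{t+1}-A_t)&=\Phi_t+O\{\delta(f_t+\Delta_t)\},\\
n_2^2(B_{t+1}-B_t)&=-\Phi_t+O\{\delta(f_t+\Delta_t)\}.
\end{align*}
Every term of $\Phi_t$ makes an angle $O(1/L)$ with $B_t-A_t$. So $|B_t-A_t|$
decreases by at least $cf_t-C\delta\Delta_t$ in each of these steps. By
(\ref{eq:diam}), $\sum_{t<t^*}\Delta_t\le C(1+\sum_{t<t^*}f_t)$. For small
$\delta$ and large $|y|$, these two facts give
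$\sum_{t<t^*}(f_t+\Delta_t)\le C|y|$.

Consequently $n_1^2A_t+n_2^2B_t$ changes by $O(\delta|y|)$ between times $0$
and $t^*$. At time $t^*$ the convex hull of the points has diameter at most
$L+2\Delta_0+2$. It contains both $\hmu$ and
$(n_1^2A_{t^*}+n_2^2B_{t^*})/(n_1^2+n_2^2)$. Let $|y|\to\infty$ and then
$\delta\to0$.
\end{proof}

\end{document}
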